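\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Optimal distributed convex optimization\\ for every pattern of graph changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rogozin et al.\ obtained the static-network rate for distributed smooth strongly convex optimization when the graph changes in a fraction $\alpha<1/(\sqrt{\kappa\chi}\log(\kappa\chi))$ of the rounds. Here $\kappa$ and $\chi$ are the condition numbers of the functions and of the network. We replace this sufficient condition by the optimal rate for each individual pattern of changes and each profile of spectral gaps. Cut time into blocks, closing a block once $\sum_j\gamma_jN_j^2\ge1$, where graph $j$ has gap $\gamma_j$ and was used $N_j$ times in the block. Then $\Theta(\sqrt\kappa\log(1/\eps))$ blocks are necessary and sufficient. The upper bound survives if the agents have only a forecast of the pattern that fails in half of the blocks, at unknown times. In particular, $\alpha N$ undetected changes in $N$ rounds, in arbitrary bursts, give complexity $\Theta((\sqrt\chi+\alpha\chi)\sqrt\kappa\log(1/\eps))$. The robust method sends $O(\sqrt\kappa\log(1/\eps))$ vectors per message. One vector suffices when the forecast is exact.
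\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} a data set is spread over many machines, the time needed to fit a model is often decided by the links between them. These links rarely fail at a steady pace. Quiet periods alternate with bursts of changes, old topologies come back, and some are much better connected than others. A single worst-case parameter describes such a network poorly.

The two extreme cases are understood. On a fixed graph the optimal number of communication rounds is $\Theta(\sqrt{\kappa\chi}\log(1/\eps))$ \cite{scaman}. Under arbitrary changes it is $\Theta(\chi\sqrt\kappa\log(1/\eps))$ \cite{kovalev,lilin}, even if only two edges change per round \cite{metelev2}. Rogozin, Uribe, Gasnikov, Malkovsky and Nedi\'c \cite{rogozin} obtained the static rate with at most $\alpha N$ changes in $N$ rounds, for $\alpha<1/(\sqrt{\kappa\chi}\log(\kappa\chi))$. They assume that the dual functions of all the graphs share a minimizer, and they ask whether their bound on $\alpha$ is necessary. Acceleration is also possible when the graphs share a connected subgraph \cite{metelev1}. The closest recent work is by Dvinskikh et al.\ \cite{wave}. They obtain $O((\sqrt\chi+\chi/\tau)\sqrt\kappa\log(1/\eps))$ rounds when any two changes are at least $\tau$ rounds apart and an external detector reports each of them.

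We consider the problem
\begin{equation}\label{eq:problem}
\varphi(y)=\sum_{i=1}^n\varphi_i(y)\longrightarrow\min_{y\in\RR^d},
\end{equation}
where only agent $i$ knows $\varphi_i$. In round $k$ the agents exchange messages along the edges of an undirected graph $\mathcal G_k$.

We make two main contributions. First, we determine the optimal rate for \emph{every} switching pattern and every assignment of spectral gaps, up to an absolute constant in the exponent (Theorems~\ref{th:main} and~\ref{th:lower}). Second, we attain this rate when the network mixes well only on average over the whole run. This settles the round complexity of the model of \cite{rogozin} for all $\alpha\in[0,1]$, with no detector, no spacing between changes and no assumption on the dual functions (Corollary~\ref{cor:alpha}).

Section~\ref{sec:problem} defines the quantity that governs the rate. Section~\ref{sec:functions} analyzes an accelerated method on changing functions and derives an averaging routine from it. Section~\ref{sec:main} contains the algorithm and the main results. Section~\ref{sec:discussion} compares them with earlier methods and treats short messages. Section~\ref{sec:conclusion} lists open questions.

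\section{Problem statement}\label{sec:problem}

\subsection{Preliminaries}

Each $\varphi_i$ is $\mu$-strongly convex and $L$-smooth, $\kappa=L/\mu$, and $y^*$ solves \eqref{eq:problem}. For $Y=[y_1,\dots,y_n]\in\RR^{d\times n}$ we write
\[
\Phi(Y)=\sum_i\varphi_i(y_i),\qquad J=\tfrac1n\mathbf 1\mathbf 1^T,\qquad \bar Y=YJ,\qquad Y^\perp=Y-\bar Y .
\]
Norms are Euclidean or Frobenius, and logarithms are natural. All methods start at the origin. We measure the error and the size of the problem by
\[
\err(Y)=\frac1n\sum_i\|y_i-y^*\|^2,\qquad R^2=\|y^*\|^2+\frac{\|\nabla\Phi(0)\|^2}{nL^2}.
\]

\subsection{Time-varying networks and forecasts}

Let $W_k$ be the Laplacian of $\mathcal G_k$ with nonnegative edge weights, scaled so that $0\preceq W_k\preceq I$. In round $k$ each agent sees the weights of its own edges. The \emph{gap} $\lambda_2(W_k)$ is the second smallest eigenvalue, and it may be zero. The setting of \cite{rogozin} corresponds to $\lambda_2(W_k)\ge1/\chi$ for all $k$. A \emph{journey} is a walk that, in each round, stays in place or crosses one edge of the current graph.

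\begin{definition}
A \emph{forecast} is a sequence of labels $\sigma_1,\sigma_2,\dots$ with a number $\gamma_j\in[0,1]$ for each label $j$. All agents know $\sigma_k$ and $\gamma_{\sigma_k}$ by the start of round $k$. The forecast is \emph{exact} if $W_k$ depends only on $\sigma_k$ and $\lambda_2(W_k)\ge\gamma_{\sigma_k}$.
\end{definition}

A forecast may come from a timetable or a change detector. The agents may also make one up from the round counter, which needs no outside information.

\begin{definition}
Let $N_j(I)$ be the number of rounds with label $j$ in an interval $I$. The \emph{score} of $I$ is
\[
S(I)=\sum_j\gamma_jN_j(I)^2 .
\]
Cut the rounds $1,\dots,N$ into consecutive \emph{blocks} $I_1,I_2,\dots$, closing each as soon as its score is at least $1$. We denote the number of completed blocks by $M$.
\end{definition}

The score is monotone under inclusion and superadditive over adjacent intervals. By monotonicity, the $b$-th block ends no later than the $b$-th member of any family of disjoint intervals of score at least $1$. Thus $M$ is the largest size of such a family.

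\begin{definition}
For a label $j$ occurring in $I$, let $W^{I,j}$ be the Laplacian that gives each pair of agents its smallest weight over the rounds of $I$ labeled $j$. Put
\[
\hat S(I)=\sum_j\min\{\gamma_j,\lambda_2(W^{I,j})\}\,N_j(I)^2,\qquad
\theta_b=\frac{\hat S(I_b)}{S(I_b)}\in[0,1],\qquad \hat M=\sum_{b=1}^M\theta_b .
\]
\end{definition}

So $\theta_b$ is the share of the forecast score that the network delivers in block $b$. The agents do not know it. An exact forecast has $\hat M=M$.

\section{Analysis of a first-order method on time-varying functions}\label{sec:functions}

As in \cite{rogozin}, we begin with changing functions that share a minimizer. We will apply the result to Laplacian quadratic forms, for which this property is automatic.

\begin{assumption}\label{as:f}
The functions $f_k$, $k\in I$, are convex and $1$-smooth on a Euclidean space, and $f_k\ge f_k(x^*)=0$. If $k'<k$ and $\sigma_{k'}=\sigma_k$, then $f_k\le f_{k'}$.
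\end{assumption}

We use Nesterov's method \cite{nesterov} with one common point $z$ and a separate averaged point $y_j$ for each label. Randomized incremental methods keep similar per-component points \cite{lanzhou}. All points start at $x_0$. If round $k$ is the $r$-th round of $I$ with label $j$, set $\tau=2/(r+1)$ and
\begin{equation}\label{eq:inner}
x=\tau z+(1-\tau)y_j,\qquad z^+=z-\tfrac r2\nabla f_k(x),\qquad y_j^+=\tau z^++(1-\tau)y_j .
\end{equation}
With $N_j=N_j(I)$ and $S=S(I)$, the output after the last round is
\begin{equation}\label{eq:output}
\hat x=\frac{4z+\sum_j\gamma_jN_j^2\,y_j}{4+S}.
\end{equation}

\begin{theorem}\label{th:inner}
Let Assumption~\ref{as:f} hold. Suppose that the last function with label $j$ is at least $\frac{\hat\gamma_j}2\|x-x^*\|^2$, where $0\le\hat\gamma_j\le\gamma_j$. Then
\[
\|\hat x-x^*\|^2\le\Big(1-\frac{\sum_j\hat\gamma_jN_j^2}{4+S}\Big)\|x_0-x^*\|^2 .
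\]
\end{theorem}

The proof uses a potential in the style of \cite{bansal}. Let $A_r=r(r+1)/4$. At any time, let $r_j$ count the rounds with label $j$ so far, and let $f_{(j)}$ be the latest function with this label. Define
\[
\Psi=\tfrac12\|z-x^*\|^2+\sum_{j:\,r_j\ge1}A_{r_j}f_{(j)}(y_j).
\]

\begin{lemma}\label{lem:potential}
A step \eqref{eq:inner} does not increase $\Psi$.
\end{lemma}

\begin{proof}
Put $g=\nabla f_k(x)$ and $a=r/2=A_r-A_{r-1}=\tau A_r$. Then $y_j^+=x-\tau ag$ with $\tau a\le1$, and $A_rx=A_{r-1}y_j+az$. Smoothness, convexity and expansion of the square give, in turn,
\begin{align*}
A_rf_k(y_j^+)&\le A_rf_k(x)-\tfrac{a^2}2\|g\|^2,\\
A_rf_k(x)&\le A_{r-1}f_k(y_j)+af_k(x^*)+a\langle g,z-x^*\rangle,\\
\tfrac12\|z^+-x^*\|^2&=\tfrac12\|z-x^*\|^2-a\langle g,z-x^*\rangle+\tfrac{a^2}2\|g\|^2 .
\end{align*}
Add the three lines. It remains to note that $f_k(x^*)=0$, that $A_0=0$, and that for $r\ge2$ the function $f_k$ is at most the previous function with label $j$.
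\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:inner}]
Let $D=\|x_0-x^*\|$. By Lemma~\ref{lem:potential}, $\|z-x^*\|\le D$ at all times. Each $y_j$ is a convex combination of values of $z$, so $\|y_j-x^*\|\le D$ too. At the end, $8\Psi\le4D^2$ implies
\[
4\|z-x^*\|^2+\sum_j\hat\gamma_jN_j^2\|y_j-x^*\|^2\le4D^2 .
\]
Jensen's inequality now gives $(4+S)\|\hat x-x^*\|^2\le4D^2+\sum_j(\gamma_j-\hat\gamma_j)N_j^2D^2$.
\end{proof}

\begin{corollary}\label{cor:mix}
For every interval $I$ there is a matrix $P_I$ such that the agents can compute $X\mapsto XP_I$ during $I$ with one vector per message, and
\[
\overline{XP_I}=\bar X,\qquad \|(XP_I)^\perp\|^2\le\Big(1-\frac{\hat S(I)}{4+S(I)}\Big)\|X^\perp\|^2 .
\]
In particular, the matrix $P_b$ of block $b$ satisfies
\begin{equation}\label{eq:mix}
\overline{XP_b}=\bar X,\qquad \|(XP_b)^\perp\|^2\le(1-\theta_b/5)\|X^\perp\|^2 .
\end{equation}
\end{corollary}

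\begin{proof}
Let $\hat W_k$ give each pair of agents its smallest weight over the rounds $k'\le k$ of $I$ with $\sigma_{k'}=\sigma_k$. Both agents of the pair know this weight. This is the non-recoverable link rule of \cite{metelev1}, applied to each label separately.

Take $f_k(X)=\frac12\langle X,X\hat W_k\rangle$. Its gradient $X\hat W_k$ costs one exchange on $\mathcal G_k$. The map \eqref{eq:inner}--\eqref{eq:output} is a right multiplication by a matrix. It preserves $\bar X$ and fixes matrices with equal columns. Lowering weights lowers a Laplacian form, so Assumption~\ref{as:f} holds on $\{X:\bar X=0\}$ with $x^*=0$. Apply Theorem~\ref{th:inner} to $X^\perp$. For a block, $S/(4+S)\ge1/5$.
\end{proof}

\section{An optimal method for distributed optimization over time-varying graphs}\label{sec:main}

\subsection{Algorithm and main result}

The usual way to use \eqref{eq:mix} is to take one accelerated step after every few blocks. In the resulting estimate a failed block costs a constant factor, and about $\sqrt\kappa$ good blocks are needed to win it back (Proposition~\ref{prop:short}).

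We therefore never commit to a step. Each agent keeps an estimate of all of the first $K$ iterates of the centralized Nesterov method, and every block refines all of them. This is a form of waveform relaxation \cite{waveform}, with the averages maintained by dynamic consensus \cite{zhu}. Errors pass only from earlier iterates to later ones.

\begin{algorithm}[ht]
\caption{Distributed refinement of the Nesterov trajectory}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A forecast, an integer $K$, and $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Agent $i$ holds column $i$ of each matrix.
\STATE Set $Y^{-1}=Y^0=0$, and $Y^l=U^l=0$ for $l=1,\dots,K$.
\FOR{each block $b=1,2,\dots$}
\FOR{$l=1,\dots,K$}
\STATE $X=(1+\beta)Y^{l-1}-\beta Y^{l-2}$, \quad $U=X-\frac1L\nabla\Phi(X)$
\STATE $V^l=Y^l+U-U^l$, \quad then $U^l=U$
\ENDFOR
\STATE During the block, compute $Y^l=V^lP_b$ for all $l=1,\dots,K$ in parallel.
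\ENDFOR
\ENSURE $Y^K$ from the last completed block.
\end{algorithmic}
\end{algorithm}

Each message has $K$ vectors, and each agent evaluates $K$ gradients per block. The agents do not need to know $n$. From now on, $0<\eps\le R^2$ and
\[
K=\big\lceil\sqrt\kappa\,\log(6\kappa R^2/\eps)\big\rceil .
\]

\begin{theorem}\label{th:main}
For every graph sequence and every forecast, the output of Algorithm~\ref{alg:main} after $N$ rounds has $\err(Y^K)\le\eps$, provided that $\hat M>0$ and
\begin{equation}\label{eq:condition}
\hat M\ge20K\big(6+\log(M/\hat M)\big).
\end{equation}
In particular, $M\ge268K$ suffices whenever $\hat M\ge M/2$.
\end{theorem}

\begin{proof}
For $\mathbf Y=(Y^1,\dots,Y^K)$, let $\mathcal F(\mathbf Y)$ be the list of the $K$ matrices $U$ computed in line~4. With subscripts counting blocks, the algorithm is
\[
\mathbf U_b=\mathcal F(\mathbf Y_{b-1}),\qquad
\mathbf Y_b=(\mathbf Y_{b-1}+\mathbf U_b-\mathbf U_{b-1})P_b,\qquad \mathbf Y_0=\mathbf U_0=0 .
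\]
By \eqref{eq:mix} and induction, $\bar{\mathbf Y}_b=\bar{\mathbf U}_b$.

Let $y^1,\dots,y^K$ be the iterates of Nesterov's method for $\varphi/n$ with step $1/L$ and momentum $\beta$, started at $0$. Put $Y_*^l=y^l\mathbf 1^T$ and $\mathbf U_*=\mathcal F(\mathbf Y_*)$. Then $\mathbf Y_*=\bar{\mathbf U}_*$. The classical estimate \cite[Section~2.2]{nesterov} is
$(\varphi(y^K)-\varphi(y^*))/n\le\frac{L+\mu}2\|y^*\|^2(1-1/\sqrt\kappa)^K$. Hence
\begin{equation}\label{eq:central}
\|y^K-y^*\|^2\le2\kappa R^2e^{-K/\sqrt\kappa}.
\end{equation}

Set $\rho=\hat M/(120M)$ and use the norm $|\mathbf Y|=\max_l\rho^l\|Y^l\|$. The map $X\mapsto X-\nabla\Phi(X)/L$ is nonexpansive. So $\mathcal F$ is Lipschitz in this norm with constant $2\rho+\rho^2\le3\rho$. Put
\[
u_b=|\mathbf U_b-\mathbf U_*|,\qquad v_b=|\mathbf Y_b^\perp|+u_b .
\]
Since $\mathbf Y_b-\mathbf Y_*=\mathbf Y_b^\perp+\bar{\mathbf U}_b-\bar{\mathbf U}_*$, we have $|\mathbf Y_b-\mathbf Y_*|\le v_b$. Consequently $u_b\le3\rho v_{b-1}$. By \eqref{eq:mix},
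\[
|\mathbf Y_b^\perp|\le(1-\theta_b/10)\big(|\mathbf Y_{b-1}^\perp|+u_{b-1}+u_b\big).
\]
Therefore $v_b\le(1-\theta_b/10+6\rho)v_{b-1}$, and
\[
v_M\le e^{-\hat M/10+6\rho M}v_0=e^{-\hat M/20}v_0 .
\]
Next, $v_0=|\mathbf U_*|\le|\mathcal F(0)|+3\rho|\mathbf Y_*|\le\rho\sqrt nR+3\rho v_0$, so $v_0\le\sqrt nR$. Using \eqref{eq:condition} and $\log120<5$, we get
\[
\|Y_M^K-Y_*^K\|\le\rho^{-K}e^{-\hat M/20}\sqrt nR\le e^{-K}\sqrt nR .
\]
Together with \eqref{eq:central}, this gives $\err(Y_M^K)\le(\sqrt2+1)^2\kappa R^2e^{-K/\sqrt\kappa}\le\eps$. The last claim follows from $20(6+\log2)<134$.
\end{proof}

\subsection{A matching lower bound for every pattern}

We use the first-order model of \cite{scaman,kovalev}. The memory of agent $i$ is a subspace of $\RR^d$, initially $\{0\}$. Between rounds the agent may add $\nabla\varphi_i(y)$ or $\nabla\varphi_i^*(y)$ for any $y$ in its memory, any number of times. Here $\varphi_i^*$ is the conjugate function. In a round it adds the memories of its neighbors. Its output must lie in its memory. The method may know the whole graph sequence in advance.

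\begin{theorem}\label{th:lower}
Let $\kappa\ge2$. For every forecast and every $N$ there are functions $\varphi_i$, and weighted graphs for which the forecast is exact, such that the output of every agent in any first-order method after $N$ rounds satisfies
\[
\|y_i-y^*\|^2\ge\frac{R^2}{26}\exp\Big(-\frac{576(M+1)}{\sqrt\kappa}\Big).
\]
\end{theorem}

Thus, once $\kappa\eps/R^2$ is below an absolute constant, $\Theta(\sqrt\kappa\log(R^2/\eps))$ blocks are necessary and sufficient for every pattern.

The constructions of \cite{kovalev,metelev2} choose the order of the graphs freely. Here the order is prescribed, and a graph must be the same each time its label returns. We first slow down a single interval, and then combine the intervals by a tensor product.

\begin{lemma}\label{lem:gadget}
Let $I$ be a possibly empty interval with $S(I)<1/48$. There are a vertex set, disjoint subsets $A$ and $Z$ each holding a third of it, and Laplacians $0\preceq Q_j\preceq I$ with $\lambda_2(Q_j)\ge\gamma_j$ for all labels $j$, with the following property. If each round $k\in I$ uses $Q_{\sigma_k}$, no journey leads from $A$ to $Z$ during $I$.
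\end{lemma}

The lemma is proved in Appendix~\ref{app:gadget}.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
1) \emph{The graphs.} Cut the $N$ rounds into consecutive pieces, closing each as soon as its score is at least $1/48$. Let pieces $1,\dots,B-1$ be the completed ones, and let piece $B$ be the possibly empty remainder. Any $48$ consecutive completed pieces form an interval of score at least $1$. Hence $B\le48(M+1)$.

The \emph{body} of a completed piece is the piece without its last round, and the body of piece $B$ is the whole piece. Put $d=2B$. For $b=0,\dots,d$, take $A_b$, $Z_b$ and $Q_j^b$ from Lemma~\ref{lem:gadget}. We apply the lemma to body $b$ if $1\le b\le B$, and to the empty interval otherwise.

The agents are the tuples $v=(v_0,\dots,v_d)$ in the product of these vertex sets. Label $j$ receives the matrix
\[
W^{(j)}=I-\bigotimes_{b=0}^d(I-Q_j^b).
\]
Each factor is symmetric, stochastic and positive semidefinite, with second largest eigenvalue at most $1-\gamma_j$. The tensor product has the same properties. So $W^{(j)}$ is a weighted Laplacian with $W^{(j)}\preceq I$ and $\lambda_2(W^{(j)})\ge\gamma_j$. Every journey projects to a journey in each factor.

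2) \emph{The functions.} As in \cite{scaman}, we split Nesterov's chain function among the agents. For $0\le b<d$ let
\[
V_b=\{v:\ v_b\in Z_b,\ v_{b+1}\in A_{b+1}\}.
\]
Then $|V_b|=n/9$ and $V_b\cap V_{b+1}=\emptyset$. Write $y[1],\dots,y[d]$ for the coordinates of $y$, put $y[0]=1$, and define
\[
\varphi_v(y)=\frac\mu2\|y\|^2+\frac{L-\mu}4\sum_{b:\,v\in V_b}(y[b]-y[b+1])^2 .
\]
The squares held by one agent involve disjoint coordinates. Thus $\varphi_v$ is $\mu$-strongly convex and $L$-smooth.

3) \emph{One coordinate per piece.} Let $\mathcal S_b$ be the span of the first $b$ coordinate vectors. If $v\notin V_b$, then $\varphi_v$ is a function of the first $b$ coordinates plus a positive definite quadratic form in the others. In that case $\nabla\varphi_v$ and $\nabla\varphi_v^*$ map $\mathcal S_b$ into itself.

Suppose that all memories lie in $\mathcal S_{b-1}$ right after piece $b-1$. For $b=1$ this is the initial state. Consider body $b$ together with the local computations just before and after it. A memory can leave $\mathcal S_{b-1}$ only at an agent reached from $V_{b-1}$ by a journey, possibly a trivial one, in this body. The $b$-th component of that journey starts in $A_b$, so it does not end in $Z_b$. Hence the agents of $V_b$ stay in $\mathcal S_{b-1}$, and the others cannot leave $\mathcal S_b$. The last round of a completed piece only merges memories. By induction, every output lies in $\mathcal S_B$.

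4) \emph{The error.} With $y[d+1]=y[d]$, the optimality conditions are
\[
y[b-1]+y[b+1]=2\cosh(\omega)\,y[b]\quad(1\le b\le d),\qquad \cosh\omega=1+\frac9{\kappa-1},\quad\omega>0 .
\]
Their solution is $y^*[b]=\cosh((d+\frac12-b)\omega)/\cosh((d+\frac12)\omega)$. It satisfies $y^*[b+1]\ge e^{-\omega}y^*[b]$. Since $d=2B$, every $y\in\mathcal S_B$ has
\[
\|y-y^*\|^2\ge\sum_{b>B}y^*[b]^2\ge\tfrac12e^{-2\omega B}\|y^*\|^2 .
\]
For $\kappa\ge2$ we have $\omega\le6/\sqrt\kappa$ and $\|y^*\|\ge e^{-\omega}\ge1/20$. Only the agents of $V_0$ have a nonzero gradient at the origin, and its norm is at most $L/2$. So $R^2\le\|y^*\|^2+1/36\le13\|y^*\|^2$. Substituting $B\le48(M+1)$ finishes the proof.
\end{proof}

\subsection{Slowly time-varying networks}

We now return to the model of \cite{rogozin}, where nobody announces the changes.

\begin{corollary}\label{cor:alpha}
Let $\alpha\in[0,1]$, $\chi\ge1$ and $\Gamma=\sqrt\chi+\alpha\chi$. Suppose that the graph changes at most $\alpha N$ times in $N$ rounds, and that $\lambda_2(W_k)\ge1/\chi$ in all but at most $N/8$ of them. With a forecast that depends only on $\alpha$ and $\chi$, Algorithm~\ref{alg:main} reaches error $\eps$ whenever $N\ge9000\,\Gamma K$.

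Conversely, let $\kappa\ge2$. On some such instance, with all gaps at least $1/\chi$, every first-order method has error at least $\frac{R^2}{26}\exp(-576(3N/\Gamma+1)/\sqrt\kappa)$.
\end{corollary}

\begin{proof}
Let $p=\max\{1,\lfloor\min(\sqrt\chi,1/(8\alpha))\rfloor\}$ and $r=\lceil\chi/p^2\rceil$, with $1/0=\infty$. Divide time into windows of $p$ rounds. Give each window a new label with $\gamma=1/(rp^2)\le1/\chi$. A block then consists of exactly $r$ windows, and its length is $rp\le2\chi/p\le32\Gamma$. Thus $M\ge268K$.

Call a window good if its graph is constant and has gap at least $1/\chi$. Then $\theta_b$ is at least the fraction of good windows in block $b$. If $p=1$, all windows are constant. Otherwise the nonconstant windows cover at most $\alpha Np\le N/8$ rounds. The constant windows that are not good cover at most $N/8$ rounds. Hence
\[
\hat M\ge M-\frac N{4rp}\ge M-\frac{M+1}4\ge\frac M2,
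\]
and Theorem~\ref{th:main} applies.

For the converse, start a new label with $\gamma=1/\chi$ every $\lceil1/\alpha\rceil$ rounds. Then $S(I)\le|I|\min\{|I|,2/\alpha\}/\chi$. So a block has at least $\max\{\sqrt\chi,\alpha\chi/2\}\ge\Gamma/3$ rounds. Apply Theorem~\ref{th:lower}.
\end{proof}

The next corollary replaces $\alpha$ and $\chi$ by the actual durations and gaps.

\begin{corollary}\label{cor:epochs}
Let the $N$ rounds consist of epochs of lengths $T_j$, where epoch $j$ has a constant graph of gap at least $\gamma_j$. Give each epoch its own label, and put
\[
\Sigma=\sum_j\min\{T_j\sqrt{\gamma_j},\ T_j^2\gamma_j\}.
\]
\begin{enumerate}
\item We have $M\le\Sigma\le6M+1$. So, with announced epochs, the optimal exponent of the error is of order $\Sigma/\sqrt\kappa$.
\item Suppose that all $\gamma_j=1/\chi$, and that the agents know $\chi$ but nothing about the epochs. A variant of Algorithm~\ref{alg:main} reaches error $\eps$ whenever $\Sigma\ge CK\log^2(2\chi)$, where $C$ is an absolute constant.
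\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:epochs}.

\section{Discussion and comparison to other methods}\label{sec:discussion}

\subsection{Relation to the distributed Nesterov method}

By Corollary~\ref{cor:alpha}, the static rate can be guaranteed exactly when $\alpha=O(1/\sqrt\chi)$. This range is wider than that of \cite{rogozin} by a factor of order $\sqrt\kappa\log(\kappa\chi)$. The condition in \cite{rogozin} is therefore not necessary for the problem. We make no claim about its necessity for their particular algorithm. The conclusion of \cite{rogozin} also suggests a rate that uses the conditioning of each graph. Corollary~\ref{cor:epochs} gives the optimal such rate.

The method of \cite{rogozin} sends one vector per round, whereas Algorithm~\ref{alg:main} sends $K$. For a comparison at equal message size, we combine Corollary~\ref{cor:mix} with the Mudag recursion \cite{mudag}. Let $\eta=1/(4L)$ and $\tau=1/(2\sqrt\kappa)$. Start from $X=Y=H=0$, and with $G=\nabla\Phi(X)$ iterate
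\begin{equation}\label{eq:mudag}
Y^+=(X-\eta(G-H))P,\qquad H^+=G+\frac{Y^+-X}\eta,\qquad X^+=Y^++\frac{1-\tau}{1+\tau}(Y^+-Y).
\end{equation}
Here $P$ is the product of the matrices $P_b$ of the next $35$ blocks.

\begin{proposition}\label{prop:short}
Method \eqref{eq:mudag} sends one vector per message, and after $N$ rounds
\[
\err(Y)\le2\kappa R^2\,e^{(M-\hat M)/5}\Big(1-\frac1{2\sqrt\kappa}\Big)^{\lfloor M/35\rfloor}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:short}. For an exact forecast this matches Theorem~\ref{th:lower}, with $O(K)$ gradients per agent in total. Now suppose that all gaps are at least $1/\chi$ and that there are $m$ unannounced changes. A single label with $\gamma=1/\chi$ gives $M-\hat M\le m$. So the penalty $(\kappa\chi)^m$ in the analysis of \cite{rogozin} becomes $e^{m/5}$.

With some control bits, short messages cover all $\alpha$ at a logarithmic cost.

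\begin{proposition}\label{prop:flags}
In the setting of Corollary~\ref{cor:alpha}, let all gaps be at least $1/\chi$ and let $n\ge2$ be known. Then $O(\Gamma K\log n)$ rounds suffice, with messages made of one vector, one index and $O((1+\alpha^2\chi)\log n)$ bits.
\end{proposition}

The proof is in Appendix~\ref{app:flags}.

\subsection{Relation to WAVE}

The bound of \cite{wave} for piecewise constant networks has the form of Corollary~\ref{cor:alpha} with $\alpha$ replaced by the reciprocal of the \emph{shortest} time between changes. It needs an external detector, which can be replaced by flooding and rollback when all changes are at least about $\sqrt\chi\log(2n)$ rounds apart. Corollary~\ref{cor:alpha} needs neither spacing nor a detector.

Our bounds also see structure that $\alpha$ misses. Let all gaps be $1/\chi$. Suppose that half of the rounds form epochs of length $1$ and the others form epochs of length $\lceil\sqrt\chi\rceil$. Any bound in terms of $\alpha$ or of the spacing has network factor $\chi$ here. Corollary~\ref{cor:epochs} gives $\sqrt\chi$ with announcements and $\sqrt\chi\log^2(2\chi)$ without them. On the other hand, \cite{wave} also treats a small drift of $W_k$ in operator norm, which we do not study.

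\subsection{Relation to ADOM+ and accelerated gradient tracking}

The guarantees of \cite{kovalev,lilin} require a uniform contraction in every round, or in every window of a fixed length. Give each round a new label with $\gamma=1$. Then $M=N$ and $\hat M=N\bar\lambda$, where $\bar\lambda$ is the mean gap over the run. Theorem~\ref{th:main} applies once $N\ge20K(6+\log(1/\bar\lambda))/\bar\lambda$. This needs no network parameter and allows long disconnected periods. The price is the logarithm, the longer messages and the additional gradient evaluations.

\section{Conclusions and future work}\label{sec:conclusion}

The block count $M$ determines the optimal linear rate for every pattern of graph changes, and the rate persists when only half of the forecast mixing takes place. The results are theoretical, and we have not optimized the constants. The lower bound is a worst case over weighted graphs with the given pattern and gaps, and its number of agents grows with the horizon.

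Two questions remain open. The first is whether Corollary~\ref{cor:alpha} holds with one vector per message and no logarithmic loss. The second is whether the rate for every pattern can be attained, up to a constant in the exponent, with no information about the pattern.

\appendices

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

Number the rounds of $I$ as $1,\dots,t$, and write $N_j=N_j(I)$. Choose a positive multiple $\nu$ of $3$ with $16\nu S(I)+t\le\nu/3$. Put $h_j=\lfloor16\nu\gamma_jN_j\rfloor+1$. Split $\nu$ vertices into layers $\Lambda_0,\dots,\Lambda_{t+1}$ with $|\Lambda_0|=\nu/3$ and $|\Lambda_k|=h_{\sigma_k}$ for $1\le k\le t$. These $t$ middle layers hold $\sum_jN_jh_j\le\nu/3$ vertices. So we can take $A=\Lambda_0$ and a set $Z\subseteq\Lambda_{t+1}$ of size $\nu/3$.

If $N_j=0$, let $Q_j=I-\frac1\nu\mathbf 1\mathbf 1^T$. Otherwise put $r=N_j$ and $h=h_j$, and let $k_1<\dots<k_r$ be the rounds labeled $j$. Call $\Lambda_{k_a}$ the $a$-th \emph{hub}. The $a$-th \emph{cell} consists of this hub and all later layers that precede the next hub, if there is one. The first cell also contains the layers before the first hub. The graph of $Q_j$ has two kinds of edges:
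\begin{itemize}
\item weight $1/(4\nu)$ between two vertices of a cell, if at least one of them is in its hub;
\item weight $1/(8h)$ between any two vertices that lie in consecutive hubs.
\end{itemize}
All weighted degrees are at most $1/2$, so $Q_j\preceq I$. No edge joins a layer before a hub to a layer after that hub. By induction on $k$, a journey from $A$ is in $\Lambda_0\cup\dots\cup\Lambda_k$ after round $k$. It therefore misses $Z$.

It remains to bound the gap. For $x\in\RR^\nu$, let $q_1$ and $q_2$ be the contributions of the two kinds of edges to $x^TQ_jx$. Let $m_a$ be the mean of $x$ on hub $a$, and let $a(v)$ be the cell of $v$. For any $v$, the sum of $(x_u-x_v)^2$ over $u$ in hub $a$ is at least $h(x_v-m_a)^2$. The sum over unordered pairs inside the hub equals $h\sum_u(x_u-m_a)^2$. These facts and Jensen's inequality give
\[
q_1\ge\frac h{4\nu}\sum_v(x_v-m_{a(v)})^2,\qquad
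q_2\ge\frac h8\sum_{a<r}(m_{a+1}-m_a)^2\ge\frac h{8r}\max_a(m_a-m_1)^2 .
\]
Consequently
\[
\sum_v(x_v-m_1)^2\le\frac{8\nu}hq_1+\frac{16\nu r}hq_2\le\frac{16\nu r}h\,x^TQ_jx .
\]
For $x\perp\mathbf 1$ the left side is at least $\|x\|^2$. Hence $\lambda_2(Q_j)\ge h/(16\nu r)\ge\gamma_j$. \qed

\section{Proof of Corollary~\ref{cor:epochs}}\label{app:epochs}

1) Put $\psi(a)=\min\{a,a^2\}$ and $a_j=T_j\sqrt{\gamma_j}$. Every block $I$ has $\sum_j\psi(N_j(I)\sqrt{\gamma_j})\ge1$. The function $\psi$ is superadditive, because $\psi(a)/a$ is nondecreasing. Summing over blocks gives $M\le\Sigma$.

An epoch with $a_j\ge1$ contains $\lfloor T_j/\lceil\gamma_j^{-1/2}\rceil\rfloor\ge a_j/4$ disjoint intervals of score at least $1$. So these epochs contribute at most $4M$ to $\Sigma$. Collect the other epochs, in order, into groups with $\sum a_j^2\in[1,2)$, leaving a remainder below $1$. The groups span disjoint intervals of score at least $1$. So these epochs contribute at most $2M+1$.

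2) Let $\ell=\lceil\log_2\sqrt\chi\rceil$, and use stretches of $2^\ell$ rounds in place of blocks. We may assume that $2^\ell$ divides $N$. Indeed, $\psi$ is $2$-Lipschitz, so dropping an incomplete stretch lowers $\Sigma$ by at most $4$.

For $s=0,\dots,\ell$, let forecast $s$ start a new label every $2^s$ rounds, with $\gamma=4^{-\ell}\le1/\chi$. Each stretch has score at most $1$ under each forecast. In stretch $b$, run the routine of Corollary~\ref{cor:mix} for all $\ell+1$ forecasts in parallel, and average the outputs. By convexity, \eqref{eq:mix} holds with $\theta_b$ equal to the mean of the $\ell+1$ values of $\hat S$. The proof of Theorem~\ref{th:main} uses the network only through \eqref{eq:mix}, so it applies to this variant.

For epoch $j$, let $w=2^s$ be the largest power of two not exceeding $\min\{2^\ell,(T_j+1)/2\}$. Then $w\ge\min\{2^\ell,T_j/4\}$. The epoch contains at least $\lfloor(T_j+1)/w\rfloor-1\ge T_j/(3w)$ whole windows of forecast $s$. They contribute at least $T_jw4^{-\ell}/3\ge\psi(a_j)/48$ to the values of $\hat S$. Thus $\hat M\ge\Sigma/(48(\ell+1))$. Also $M\le N/\sqrt\chi$ and $\Sigma\ge N/\chi$, so $M/\hat M\le48(\ell+1)\sqrt\chi$. Condition \eqref{eq:condition} follows for a large enough $C$. \qed

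\section{Proof of Proposition~\ref{prop:short}}\label{app:short}

The analysis of Mudag in \cite{mudag} loses a logarithmic factor. We avoid it by keeping a gradient-difference term, following the approach of \cite{lilin}.

Suppose that $P$ preserves means and multiplies $\|X^\perp\|$ by at most $\delta$. By induction, $\bar H=0$ and $\bar Y^+=\bar X-\eta\bar G$. Put $Y^*=y^*\mathbf 1^T$ and $Z=\bar X+(\bar X-\bar Y)/\tau$. Then $Z^+=(1-\tau)Z+\tau\bar X-(\eta/\tau)\bar G$. Define
\begin{gather*}
E=\Phi(\bar Y)-\Phi(Y^*)+\tfrac\mu2\|Z-Y^*\|^2,\qquad x=\|X^\perp\|,\qquad y=\|Y^\perp\|,\\
g=\eta\|\bar G\|,\qquad q=\eta\|G-\nabla\Phi(\bar Y)\|,\qquad h=\eta\|H-\nabla\Phi(\bar Y)^\perp\| .
\end{gather*}
Let $c=\Phi(X)-\langle G,X^\perp\rangle$. The standard inequalities for smooth strongly convex functions at $X$, and the identity $\tau^2=\eta\mu$, give
\begin{align*}
\Phi(\bar Y^+)&\le c-4Lg^2+\tfrac L2(g^2+x^2),\\
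\Phi(\bar Y)&\ge c+\langle\bar G,\bar Y-\bar X\rangle+8Lq^2,\\
\Phi(Y^*)&\ge c+\langle\bar G,Y^*-\bar X\rangle+\tfrac\mu2\|\bar X-Y^*\|^2,\\
\tfrac\mu2\|Z^+-Y^*\|^2&\le\tfrac{(1-\tau)\mu}2\|Z-Y^*\|^2+\tfrac{\tau\mu}2\|\bar X-Y^*\|^2
-\langle\bar G,\bar X-(1-\tau)\bar Y-\tau Y^*\rangle+2Lg^2 .
\end{align*}
Combine them with weights $1$, $-(1-\tau)$, $-\tau$ and $1$. Since $\tau\le1/2$,
\[
E^+\le(1-\tau)E+L\big(\tfrac12x^2-\tfrac32g^2-4q^2\big).
\]
From \eqref{eq:mudag} and $\eta\|G-\nabla\Phi(\bar Y^+)\|\le(x+g)/4$ we get
\[
y^+\le\delta(x+q+h),\qquad x^+\le2y^++y,\qquad h^+\le\tfrac54x+\tfrac14g+y^+ .
\]
Hence $(x^+)^2\le8(y^+)^2+2y^2$ and $(h^+)^2\le3(x^2+g^2+(y^+)^2)$. Put $\mathcal E=E+L(\frac12h^2+5x^2+20y^2)$. For any $\zeta\ge\max\{1,744\delta^2\}$,
\begin{align*}
\mathcal E^+&\le(1-\tau)E+L\big(2x^2+10y^2-4q^2+62(y^+)^2\big)\\
&\le(1-\tau)E+L\big(2x^2+10y^2-4q^2+\tfrac\zeta4(x^2+q^2+h^2)\big)\\
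&\le(1-\tau)\mathcal E+\tfrac{\zeta-1}4L(x^2+q^2+h^2).
\end{align*}
We have $16q^2\le x^2+\|\bar X-\bar Y\|^2$ and $L\|\bar X-\bar Y\|^2\le\frac\mu4\|Z-\bar Y\|^2\le E$. So $L(x^2+q^2+h^2)\le2\mathcal E$, and
\begin{equation}\label{eq:step}
\mathcal E^+\le\zeta(1-\tau)\mathcal E .
\end{equation}
By \eqref{eq:mix} and $e^7>744$, we may take $\zeta=\exp(\sum_b(1-\theta_b)/5)$, where the sum runs over the $35$ blocks of the step. Initially $\mathcal E\le LnR^2$, and always $\err(Y)\le2\mathcal E/(\mu n)$. Multiplying \eqref{eq:step} over the steps proves the claim. \qed

\section{Proof of Proposition~\ref{prop:flags}}\label{app:flags}

We adapt the flooding and rollback idea of \cite{wave} to bursts. Use the forecast from Corollary~\ref{cor:alpha} with $24\alpha$ in place of $8\alpha$. Nonconstant windows then cover at most $N/24$ rounds.

A \emph{phase} consists of $\lceil70+20\log n\rceil$ blocks, and a \emph{cycle} of three phases. Call a phase \emph{sound} if at least half of its windows are constant. By \eqref{eq:mix}, the product $P$ of the block matrices of a sound phase has $\|P-J\|_{op}^2\le e^{-7}/n^2$. So \eqref{eq:step} holds for it with $\zeta=1$. Moreover, all entries of $P$ are positive, so the phase contains a journey from every agent to every other.

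An agent \emph{marks} a window when one of its weights differs from the value in the first round of that window. Marks are forwarded throughout the cycle, which takes one bit per window. The phases are used as follows.
\begin{enumerate}
\item The agents flood the largest index of a cycle that any of them has accepted. The initial state has index $0$.
\item Each agent reloads its state from the cycle whose index it now holds. It performs one step \eqref{eq:mudag}, mixing for the whole phase, and stores the result.
\item The agents only forward marks. At the end, an agent \emph{accepts} the cycle if it holds marks for at most a sixth of the windows of the cycle.
\end{enumerate}

Suppose that agent $i$ accepts. Modify the graph sequence by freezing each window for which $i$ holds no mark at the first graph of that window. The modified third phase is sound, so it contains a journey from any agent to $i$. We claim that this journey also exists in the true sequence. If not, take its last step along an edge that is absent in the true graph. This step lies in a frozen window. Its receiver marks that window, and the rest of the journey carries the mark to $i$. This is a contradiction.

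Thus $i$ holds all marks of the first two phases, and these phases are truly sound. So all agents reloaded the latest earlier cycle that anyone had accepted. It follows that the cycles accepted by at least one agent form a single run of \eqref{eq:mudag} with $\zeta=1$.

Let $t\ge1$ cycles be completed. Nonconstant windows cover at most $(t+1)/24\le t/12$ cycle lengths. Hence at least $t/2$ cycles have at most a sixth of their windows nonconstant, and every agent accepts them. Each agent outputs its column of $Y$ from the last cycle that it accepted. The error is at most
\[
\sum_{s\ge t/2}2\kappa R^2(1-\tau)^s\le4\kappa^{3/2}R^2e^{-t/(4\sqrt\kappa)} .
\]
So $t=O(K)$ cycles suffice, and each lasts $O(\Gamma\log n)$ rounds. \qed

\end{document}
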